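\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dive}{\operatorname{div}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Mad}{\mathcal{M}_{ad}}

\title[A short error analysis for thermo-poroelastic control]{A short error analysis for distributed optimal control problems governed by linear thermo-poroelasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we give a short proof of J.~J.~Lee's error estimate of order $\mathcal O(h^s+\Delta t)$, $0<s\le1$, for the optimal control of linear thermo-poroelasticity by fluid and heat sources. The scheme consists of conforming finite elements, dG(0) time stepping and variational discretization. The hypotheses are those of the original result: a semidefinite storage matrix satisfying the effective storage condition, a discrete inf-sup condition, initial data approximated to order $h^s$ in $H^1$, and a state and adjoint in $H^1(0,T;H^{1+s})$. We show that a shifted projection of the exact solution solves the scheme exactly for a slightly perturbed control. One energy estimate for the discrete control-to-state map then bounds the errors of the control, the state, and the adjoint pressure and temperature. The displacement is never eliminated, and no auxiliary adjoint problem is solved. The discrete inf-sup condition enters only the maximum-in-time $L^2$ estimate of the pressure and temperature.
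\end{abstract}
\keywords{Thermo-poroelasticity; optimal control; variational discretization; a priori error estimates.}
\subjclass{65M12, 65M15, 65M60, 49M25}

\maketitle

\section{Introduction}
Injecting fluid or heat into a porous solid changes its pore pressure, its temperature and its shape at the same time. Thermo-poroelasticity describes this interaction by adding a heat balance to Biot's consolidation theory \cite{Biot}. Choosing the sources so as to approach a desired state, for instance in a geothermal reservoir, is an optimal control problem. Lee \cite{Lee} proved error estimates for a fully discrete approximation of this problem that allow degenerate storage. Our purpose is to obtain these estimates by a simpler argument.

\subsection{The thermo-poroelastic consolidation model}\label{sec:model}
The setting is that of \cite{Lee}, and the assumptions of this subsection hold throughout. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. The unknowns are the displacement $u$ and the pair $y=(p,\theta)$ of pressure and temperature. The control is the pair of sources $m=(m_p,m_\theta)$. With the momentum balance differentiated in time, the equations in $(0,T)\times\Omega$ are
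\begin{equation}\label{eq:strong}
\begin{aligned}
-\dive(\mathcal C\epsilon(\dot u))+\nabla(c\cdot\dot y)&=f,\\
\bS\dot y+c\,\dive\dot u-\bigl(\dive(\kappa_p\nabla p),\,\dive(\kappa_\theta\nabla\theta)\bigr)^\top&=-m .
\end{aligned}
\end{equation}
Here $\epsilon$ is the symmetric gradient, the tensors $\mathcal C,\kappa_p,\kappa_\theta$ are symmetric positive definite, and $c=(\alpha_p,\alpha_\theta)^\top$ has positive entries. The fields $u,p,\theta$ vanish on boundary parts $\Gamma_d,\Gamma_p,\Gamma_\theta$ of positive measure. The total traction and the two fluxes vanish on the respective complements, and $\Gamma_t=\partial\Omega\setminus\Gamma_d$ also has positive measure. The storage matrix $\bS\in\mathbb R^{2\times2}$ is symmetric positive semidefinite and satisfies the effective storage condition
\begin{equation}\label{eq:storage}
(c^\perp)^\top\bS\,c^\perp\ge C_s>0,\qquad c^\perp=(-\alpha_\theta,\alpha_p)^\top .
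\end{equation}

For the uncontrolled Biot system, \v Zen\'\i\v sek \cite{Zenisek} obtained solutions as limits of implicit Euler approximations. Murad and Loula \cite{MuradLoula} based their error analysis on a coupled projection defined by the stationary system, and Ern and Meunier \cite{ErnMeunier} studied Euler--Galerkin schemes in an abstract framework. Egger and Sabouri \cite[Lemmas 10 and 11]{EggerSabouri} treated the semidiscrete problem with projected initial data. There the coupled projection makes the mechanical error equation homogeneous, and the inf-sup condition serves only to bound the pressure pointwise in time. Their argument is the closest precedent for Section~\ref{sec:forward}.

\subsection{Primary contributions}
Optimal control of poroelasticity was analyzed by Bociu and Strikwerda \cite{Bociu} and discretized by Khan, Lee and Singh \cite{KLS}. The thermo-poroelastic result that we reprove is \cite[Theorems 4.5 and 4.6]{Lee}. Its original proof uses three separate Ritz projections, which leave residuals in all three equations. It removes the displacement by elastic lifts, proves that the resulting effective mass form is coercive, and reconstructs the displacement afterwards. It then passes through two auxiliary discrete adjoints to reach the control error. The later paper \cite{LeeLocking} treats isothermal poroelasticity in total pressure form under weaker regularity, and it also works with effective mass forms.

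Our proof has three steps.
\begin{enumerate}
\item The discrete control-to-state map is bounded for sources in a dual space (Lemma~\ref{lem:stab}). This map has zero initial data and zero body force, so the basic energy identity suffices.
\item We project the exact solution with the bilinear form of one time step of length one, and shift the result to the given discrete initial value. The whole consistency error, in space, in time and in the initial data, becomes a single perturbation of the control (Lemma~\ref{lem:cons}). Hence no other discrete stability estimate is needed.
\item Summation by parts gives one inequality, \eqref{eq:key}, which contains both the control estimate and the adjoint estimate.
\end{enumerate}
The outcome, Theorem~\ref{thm:main}, is slightly stronger than the original. The pressure, the temperature and their adjoints are estimated in $L^2(0,T;H^1)$ instead of $L^2(0,T;L^2)$. Moreover, the discrete inf-sup condition is used for only one term.

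Several ingredients are borrowed. The symmetric formulation is from \cite{KLS,Lee}, and inequality \eqref{eq:alg} is from \cite{Lee}. Lemma~\ref{lem:stab} is the classical energy estimate for Biot's model, and Lemma~\ref{lem:cons} modifies the coupled projection of \cite{MuradLoula,EggerSabouri}. Adding the two variational inequalities is Hinze's argument \cite{Hinze}. Duality for dG schemes is standard in parabolic control \cite{MeidnerVexler} and is also used in \cite{LeeLocking}. What we add is the comparison function in step (2) and the resulting reduction of the whole analysis to step (1).

\subsection{Organization of the paper}
Sections~\ref{sec:wp} and~\ref{sec:disc} state the continuous and discrete problems and prove their solvability and optimality conditions, so that no result of \cite{Lee} is assumed. Section~\ref{sec:err} contains the error analysis.

\section{Well-posedness}\label{sec:wp}
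This section collects the facts about the continuous problem that the error analysis requires.

\subsection{Notations}
Let $V\subset H^1(\Omega)^d$ and $X\subset H^1(\Omega)^2$ be the subspaces defined by the Dirichlet conditions for $u$ and $y$. Set
\[
\cV=V\times X,\qquad \cH=V\times L^2(\Omega)^2,\qquad
\cY=H^1(0,T;\cH)\cap L^2(0,T;\cV).
\]
The components of pairs are always named as follows, also when they carry indices or accents:
\[
U=(u,y),\qquad P=(w,\rho),\qquad W=(v,z),\qquad E=(e,\eta).
\]
We write $\|\cdot\|_r$ for the $H^r(\Omega)$ norm and $L^2Y$ for $L^2(0,T;Y)$. The $L^2(\Omega)$ product and its extension to $X'\times X$ are denoted by $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle=\int_0^T(\cdot,\cdot)\,dt$. Constants $C$ do not depend on the mesh size or the time step.

Define
\begin{gather*}
a(u,v)=(\mathcal C\epsilon(u),\epsilon(v)),\qquad b(z,v)=-(c\cdot z,\dive v),\\
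a_X\bigl((p,\theta),(q,\psi)\bigr)=(\kappa_p\nabla p,\nabla q)+(\kappa_\theta\nabla\theta,\nabla\psi),\\
B(U,W)=a(u,v)+b(y,v)+b(z,u)-(\bS y,z).
\end{gather*}
The form $B$ is symmetric and bounded on $\cH$. By the inequalities of Korn and Poincar\'e, $a$ and $a_X$ are $H^1$-coercive on $V$ and $X$. We put
\[
\|z\|_X^2=a_X(z,z),\qquad |W|^2=a(v,v)+(\bS z,z),\qquad W^\flat=(v,-z).
\]

\subsection{Well-posedness}
Given $U_0\in\cV$ and a load $F=(f,m)\in L^2L^2$, the weak form of \eqref{eq:strong} asks for $U\in\cY$ with $U(0)=U_0$ and
\begin{equation}\label{eq:state}
B(\dot U,W)-a_X(y,z)=(F,W)\qquad\forall W\in\cV,\ \text{a.e. in }(0,T).
\end{equation}
For $\sigma>0$, an implicit Euler step of length $\sigma$ involves the form
\[
A_\sigma(U,W)=B(U,W)-\sigma a_X(y,z).
\]
Testing with $W^\flat$ cancels the coupling terms:
\begin{equation}\label{eq:coercive}
B(W,W^\flat)=|W|^2,\qquad A_\sigma(W,W^\flat)=|W|^2+\sigma\|z\|_X^2 .
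\end{equation}
Thus $(U,W)\mapsto A_\sigma(U,W^\flat)$ is bounded and coercive on $\cV$. By the Lax--Milgram lemma, every Euler step is uniquely solvable in $\cV$, and in any product of closed subspaces of $V$ and $X$.

Two further inequalities control the scalar fields in $L^2(\Omega)$. If $\xi^\top(\bS+cc^\top)\xi=0$, then $\xi$ is parallel to $c^\perp$ and $\xi^\top\bS\xi=0$, so $\xi=0$ by \eqref{eq:storage}. Hence $\bS+cc^\top$ is positive definite, and
\begin{equation}\label{eq:alg}
\|z\|_0\le C\bigl(\|c\cdot z\|_0+|W|\bigr)\qquad\forall W\in\cH .
\end{equation}
As in \cite{Lee}, we also use the standard fact that $\dive:V\to L^2(\Omega)$ is onto. Indeed, $\dive$ maps $H^1_0(\Omega)^d$ onto the functions of mean zero \cite[Ch.~I, \S2]{GR}, and $V$ contains a field with nonzero flux through $\Gamma_t$. Equivalently,
\begin{equation}\label{eq:infsup}
\|\chi\|_0\le C\sup_{0\ne v\in V}\frac{(\chi,\dive v)}{\|v\|_1}\qquad\forall\chi\in L^2(\Omega).
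\end{equation}

\begin{theorem}\label{thm:wp}
Problem \eqref{eq:state} has a unique solution, and $\|U\|_{\cY}\le C(\|U_0\|_1+\|F\|_{L^2L^2})$.
\end{theorem}
\begin{proof}
We use Rothe's method. Let $\tau=T/N$, and let $F^k$ be the mean of $F$ over $((k-1)\tau,k\tau)$. Starting from $U^0=U_0$, define $U^k\in\cV$ by
\[
B(D^k,W)-a_X(y^k,z)=(F^k,W)\quad\forall W\in\cV,\qquad D^k=(U^k-U^{k-1})/\tau .
\]
Taking $z=0$ and using \eqref{eq:infsup} and \eqref{eq:alg} gives $\|D^k\|_{\cH}\le C(|D^k|+\|F^k\|_0)$. Taking $W=(D^k)^\flat$ then gives
\[
|D^k|^2+\frac{\|y^k\|_X^2-\|y^{k-1}\|_X^2}{2\tau}\le\|F^k\|_0\|D^k\|_0\le\frac12|D^k|^2+C\|F^k\|_0^2 .
\]
Summing over $k$, we obtain
\[
\tau\sum_k\|D^k\|_{\cH}^2+\max_k\|y^k\|_X^2\le C\bigl(\|U_0\|_1^2+\|F\|_{L^2L^2}^2\bigr).
\]
So the piecewise linear interpolants of $(U^k)$ are bounded in $H^1(0,T;\cH)$, the piecewise constant ones are bounded in $L^2\cV$, and the two differ by $\mathcal O(\tau)$ in $L^2\cH$. Along a subsequence they have a common weak limit $U\in\cY$, which satisfies the stated bound and $U(0)=U_0$. The averaged loads converge to $F$ in $L^2L^2$, so $U$ solves \eqref{eq:state}.

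If the data vanish, taking $z=0$ and integrating in time gives $a(u,v)+b(y,v)=0$ for all $v\in V$. In particular $-b(y,\dot u)=a(u,\dot u)$. The choice $W=(0,-y)$ now yields $\frac12\frac{d}{dt}|U|^2+\|y\|_X^2=0$, so $U=0$.
\end{proof}

\subsection{Existence of optimal control}\label{sec:ocp}
Fix $U_0\in\cV$, $f\in L^2L^2$ and a target $U_C=(u_C,p_C,\theta_C)\in L^2L^2$. Let $\Lambda$ multiply the three fields by weights $\alpha_{u,C},\alpha_{p,C},\alpha_{\theta,C}\ge0$, and let $\gamma=\operatorname{diag}(\gamma_p,\gamma_\theta)$ with $\gamma_p,\gamma_\theta>0$. For constants $m_{p,a}<m_{p,b}$ and $m_{\theta,a}<m_{\theta,b}$, set
\begin{gather*}
\Mad=\{m\in L^2L^2:\ m_{p,a}\le m_p\le m_{p,b},\ \ m_{\theta,a}\le m_\theta\le m_{\theta,b}\ \text{a.e.}\},\\
J(U,m)=\tfrac12\langle\Lambda(U-U_C),U-U_C\rangle+\tfrac12\langle\gamma m,m\rangle .
\end{gather*}
The control problem is to minimize $j(m)=J(U(m),m)$ over $\Mad$, where $U(m)$ solves \eqref{eq:state}. By Theorem~\ref{thm:wp}, $j$ is a continuous, strongly convex quadratic functional. On a nonempty closed convex subset of a Hilbert space, such a functional has exactly one minimizer $\bar m$, characterized by $j'(\bar m)(m-\bar m)\ge0$ for all $m$ in the subset \cite[Ch.~I, \S1]{Lions}.

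\subsection{Necessary optimality conditions}
The adjoint of a state $U$ is the function $P\in\cY$ with $P(T)=0$ and
\begin{equation}\label{eq:adj}
-B(\dot P,W)-a_X(\rho,z)=(\Lambda(U-U_C),W)\qquad\forall W\in\cV .
\end{equation}
Its component $\rho=(r,\phi)$ consists of the adjoint pressure and temperature. For $t\mapsto P(T-t)$ this is a problem of the form \eqref{eq:state}, so $P$ exists and is unique.

\begin{lemma}
If $P$ is the adjoint of $U=U(\bar m)$, then
\begin{equation}\label{eq:vi}
\langle\gamma\bar m+\rho,\,m-\bar m\rangle\ge0\qquad\forall m\in\Mad .
\end{equation}
\end{lemma}
\begin{proof}
Let $E=U(m)-U$. Test its equation with $P$ and integrate by parts in time. Since $E(0)=0=P(T)$ and both forms are symmetric,
\[
\langle m-\bar m,\rho\rangle=\int_0^T\bigl[-B(\dot P,E)-a_X(\rho,\eta)\bigr]dt=\langle\Lambda(U-U_C),E\rangle .
\]
The left side of \eqref{eq:vi} therefore equals $j'(\bar m)(m-\bar m)$.
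\end{proof}

\section{Discrete formulation}\label{sec:disc}
We now write the scheme of \cite{Lee} in the above notation.

\subsection{Spatial and space-time discretizations}
Let $\cV_h=V_h\times X_h\subset\cV$ be a conforming finite element space, where $X_h=Q_h\times\Psi_h$. We assume the usual approximation property: for $0<s\le1$,
\begin{equation}\label{eq:approx}
\inf_{W_h\in\cV_h}\|W-W_h\|_1\le Ch^s\|W\|_{1+s}\qquad\forall W\in\cV\cap H^{1+s}(\Omega)^{d+2}.
\end{equation}
It holds for continuous piecewise polynomials on shape-regular meshes that resolve the boundary parts, and it is equivalent to the Ritz projection bounds used in \cite{Lee}. That paper also assumes the discrete inf-sup condition
\begin{equation}\label{eq:dinfsup}
\|c\cdot z\|_0\le C\sup_{0\ne v\in V_h}\frac{b(z,v)}{\|v\|_1}\qquad\forall z\in X_h .
\end{equation}
We assume \eqref{eq:dinfsup} only where we say so.

Let $\Delta t=T/N$, $t_k=k\Delta t$ and $I_k=(t_{k-1},t_k]$. Sequences indexed by $k=0,\dots,N$ are identified with step functions. On $I_k$, a state sequence takes its $k$th value and an adjoint sequence takes its $(k-1)$st value.

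\subsection{Finite element approximation}
Fix any $U_h^0\in\cV_h$. With $F=(f,m)$, the discrete state $U_h=U_h(m)$ is given by
\begin{equation}\label{eq:dstate}
B(U_h^k-U_h^{k-1},W)-\Delta t\,a_X(y_h^k,z)=\int_{I_k}(F,W)\,dt .
\end{equation}
Its discrete adjoint is given by $P_h^N=0$ and
\begin{equation}\label{eq:dadj}
B(P_h^{k-1}-P_h^k,W)-\Delta t\,a_X(\rho_h^{k-1},z)=\int_{I_k}(\Lambda(U_h-U_C),W)\,dt .
\end{equation}
Here and below, discrete equations have unknowns in $\cV_h$ and hold for all $W\in\cV_h$ and $1\le k\le N$. They are uniquely solvable by \eqref{eq:coercive}.

The linear part $G_h$ of the map $m\mapsto U_h(m)$ makes sense for every source $\ell\in L^2X'$. Namely, $E=G_h\ell$ is defined by $E^0=0$ and
\begin{equation}\label{eq:G}
B(E^k-E^{k-1},W)-\Delta t\,a_X(\eta^k,z)=\int_{I_k}(\ell,z)\,dt .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $F\in L^2L^2$ and $g\in L^2X'$. Let $Z$ be an adjoint sequence in $\cV_h$, with $X_h$-component $\zeta$, such that $Z^N=0$ and
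\[
B(Z^{k-1}-Z^k,W)-\Delta t\,a_X(\zeta^{k-1},z)=\int_{I_k}\bigl[(F,W)+(g,z)\bigr]dt .
\]
Then $\langle\ell,\zeta\rangle=\langle F,E\rangle+\langle g,\eta\rangle$ for every $\ell\in L^2X'$, where $E=G_h\ell$.
\end{lemma}
\begin{proof}
Take $W=E^k$ here and $W=Z^{k-1}$ in \eqref{eq:G}, and sum over $k$. The two left sides agree, because $B$ and $a_X$ are symmetric and $E^0=Z^N=0$.
\end{proof}

Under variational discretization one minimizes $j_h(m)=J(U_h(m),m)$ over the same set $\Mad$. As in Section~\ref{sec:ocp}, there is a unique minimizer $m_h$. Let $U_h$ and $P_h$ be its state and adjoint. Lemma~\ref{lem:dual} with $Z=P_h$ gives
\[
j_h'(m_h)\ell=\langle\gamma m_h,\ell\rangle+\langle\Lambda(U_h-U_C),G_h\ell\rangle=\langle\gamma m_h+\rho_h,\ell\rangle\qquad\forall\ell\in L^2L^2,
\]
and therefore
\begin{equation}\label{eq:dvi}
\langle\gamma m_h+\rho_h,\,m-m_h\rangle\ge0\qquad\forall m\in\Mad .
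\end{equation}

\section{A priori error analysis}\label{sec:err}
We first bound $G_h$, and then express all errors through it.

\subsection{Analysis of the forward equation}\label{sec:forward}

\begin{lemma}\label{lem:stab}
For $\ell\in L^2X'$ and $E=G_h\ell$,
\begin{equation}\label{eq:stab}
\max_k\|e^k\|_1+\|E\|_{L^2H^1}\le C\|\ell\|_{L^2X'} .
\end{equation}
If \eqref{eq:dinfsup} holds, then also $\max_k\|\eta^k\|_0\le C\|\ell\|_{L^2X'}$.
\end{lemma}
\begin{proof}
Taking $z=0$ in \eqref{eq:G} and summing from $E^0=0$ gives
\begin{equation}\label{eq:equil}
a(e^k,v)+b(\eta^k,v)=0\qquad\forall v\in V_h .
\end{equation}
Now take $W=(0,-\eta^k)$ in \eqref{eq:G}, and use \eqref{eq:equil} with $v=e^k-e^{k-1}$:
\[
a(e^k-e^{k-1},e^k)+(\bS(\eta^k-\eta^{k-1}),\eta^k)+\Delta t\|\eta^k\|_X^2=-\int_{I_k}(\ell,\eta^k)\,dt .
\]
The first two terms add up to at least $\frac12(|E^k|^2-|E^{k-1}|^2)$. Young's inequality and summation give
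\[
|E^n|^2+\Delta t\sum_{k=1}^n\|\eta^k\|_X^2\le\|\ell\|_{L^2X'}^2\qquad(1\le n\le N),
\]
which implies \eqref{eq:stab}. Under \eqref{eq:dinfsup}, equation \eqref{eq:equil} gives $\|c\cdot\eta^k\|_0\le C\|e^k\|_1$. Hence $\|\eta^k\|_0\le C|E^k|$ by \eqref{eq:alg}.
\end{proof}

Let $\Pi:\cV\to\cV_h$ be the Galerkin projection for $A_1$, that is,
\begin{equation}\label{eq:Pi}
A_1(\Pi U-U,W)=0\qquad\forall W\in\cV_h .
\end{equation}
By \eqref{eq:coercive}, C\'ea's lemma and \eqref{eq:approx},
\begin{equation}\label{eq:cea}
\|U-\Pi U\|_1\le Ch^s\|U\|_{1+s}\qquad\forall U\in\cV\cap H^{1+s}(\Omega)^{d+2}.
\end{equation}
The reason for this choice is that \eqref{eq:Pi} turns a projection error in $B$ into one in $a_X$. The latter sees only the component $z$ of the test function, just as a control does.

\begin{lemma}\label{lem:cons}
Let $U\in\cY\cap H^1(0,T;H^{1+s})$ solve \eqref{eq:state} with some load $F\in L^2L^2$. Given $\widetilde U^0\in\cV_h$, define the state sequence
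\[
\widetilde U^k=\widetilde U^0+\Pi\bigl(U(t_k)-U(0)\bigr).
\]
Then there is $g\in L^2X'$ such that
\begin{equation}\label{eq:cons}
B(\widetilde U^k-\widetilde U^{k-1},W)-\Delta t\,a_X(\widetilde y^k,z)=\int_{I_k}\bigl[(F,W)+(g,z)\bigr]dt
\end{equation}
and
\begin{multline}\label{eq:consbound}
\max_k\|U(t_k)-\widetilde U^k\|_1+\|U-\widetilde U\|_{L^2H^1}+\|g\|_{L^2X'}\\
\le C\bigl(\|U(0)-\widetilde U^0\|_1+(h^s+\Delta t)\|\dot U\|_{L^2H^{1+s}}\bigr).
\end{multline}
\end{lemma}
\begin{proof}
Let $\xi$ be the $X$-component of $\Pi\dot U-\dot U$. By \eqref{eq:Pi} and \eqref{eq:state},
\[
B(\Pi\dot U,W)=B(\dot U,W)+a_X(\xi,z)=(F,W)+a_X(\xi+y,z)\qquad\forall W\in\cV_h .
\]
Integration over $I_k$ gives \eqref{eq:cons} with $g=a_X(\xi+y-\widetilde y,\cdot)$.

The first term in \eqref{eq:consbound} is bounded by \eqref{eq:cea}, since
\[
U(t_k)-\widetilde U^k=U(0)-\widetilde U^0+\int_0^{t_k}(\dot U-\Pi\dot U)\,dt .
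\]
The bound for the second follows, because $\|U(t)-U(t_k)\|_1^2\le\Delta t\,\|\dot U\|_{L^2(I_k;H^1)}^2$ for $t\in I_k$. For the third, use $\|g\|_{X'}\le\|\xi\|_X+\|y-\widetilde y\|_X$ together with \eqref{eq:cea} and the bound for the second.
\end{proof}

\subsection{Estimates for variational discretization of controls}

\begin{theorem}\label{thm:main}
Let the assumptions of Section~\ref{sec:model} and \eqref{eq:approx} hold. Let $(\bar m,U,P)$ and $(m_h,U_h,P_h)$ be the continuous and discrete optimal controls with their states and adjoints. Suppose that $U,P\in H^1(0,T;H^{1+s}(\Omega)^{d+2})$ for some $0<s\le1$, and set
\[
\delta=\|U_0-U_h^0\|_1+(h^s+\Delta t)\bigl(\|\dot U\|_{L^2H^{1+s}}+\|\dot P\|_{L^2H^{1+s}}\bigr).
\]
Then
\begin{multline}\label{eq:main}
\|\bar m-m_h\|_{L^2L^2}+\max_k\|u(t_k)-u_h^k\|_1\\
+\|U-U_h\|_{L^2H^1}+\|\rho-\rho_h\|_{L^2H^1}\le C\delta .
\end{multline}
If the discrete inf-sup condition \eqref{eq:dinfsup} holds, then also
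\begin{equation}\label{eq:main2}
\max_k\bigl(\|p(t_k)-p_h^k\|_0+\|\theta(t_k)-\theta_h^k\|_0\bigr)\le C\delta .
\end{equation}
In particular, these bounds are $\mathcal O(h^s+\Delta t)$ if $\|U_0-U_h^0\|_1\le Ch^s\|U_0\|_{1+s}$.
\end{theorem}
\begin{proof}
Put $\mu=m_h-\bar m$, and note that $\|\mu\|_{L^2X'}\le C\|\mu\|_{L^2L^2}$.

\smallskip\noindent\textbf{The state.}
Apply Lemma~\ref{lem:cons} to $U$ with $\widetilde U^0=U_h^0$. Subtracting \eqref{eq:cons} from \eqref{eq:dstate} shows that
\begin{equation}\label{eq:rep}
U_h-\widetilde U=G_h(\mu-g).
\end{equation}
By \eqref{eq:stab} and \eqref{eq:consbound}, it follows that
\begin{equation}\label{eq:rem}
\|U_h-U-G_h\mu\|_{L^2L^2}=\|\widetilde U-U-G_hg\|_{L^2L^2}\le C\delta .
\end{equation}

\smallskip\noindent\textbf{The adjoint.}
Apply Lemma~\ref{lem:cons} to $t\mapsto P(T-t)$ with starting value $0$, and reverse time again. This shows that the adjoint sequence $\widetilde P^k=\Pi P(t_k)$ satisfies $\widetilde P^N=0$ and
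\[
B(\widetilde P^{k-1}-\widetilde P^k,W)-\Delta t\,a_X(\widetilde\rho^{\,k-1},z)=\int_{I_k}\bigl[(\Lambda(U-U_C),W)+(g^*,z)\bigr]dt ,
\]
where $\|P-\widetilde P\|_{L^2H^1}+\|g^*\|_{L^2X'}\le C\delta$. Subtract this from \eqref{eq:dadj} and apply Lemma~\ref{lem:dual} to $Z=P_h-\widetilde P$. For any $\ell\in L^2X'$ and $E=G_h\ell$, we get
\[
\langle\ell,\rho_h-\rho\rangle=\langle\Lambda(U_h-U),E\rangle-\langle g^*,\eta\rangle+\langle\ell,\widetilde\rho-\rho\rangle .
\]
With \eqref{eq:rem} and \eqref{eq:stab}, this yields
\begin{equation}\label{eq:key}
\bigl|\langle\ell,\rho_h-\rho\rangle-\langle\Lambda G_h\mu,G_h\ell\rangle\bigr|\le C\delta\,\|\ell\|_{L^2X'}\qquad\forall\ell\in L^2X' .
\end{equation}

\smallskip\noindent\textbf{The estimates.}
Add \eqref{eq:vi} with $m=m_h$ to \eqref{eq:dvi} with $m=\bar m$, and use \eqref{eq:key} with $\ell=\mu$:
\[
\langle\gamma\mu,\mu\rangle\le\langle\mu,\rho-\rho_h\rangle\le-\langle\Lambda G_h\mu,G_h\mu\rangle+C\delta\|\mu\|_{L^2L^2}\le C\delta\|\mu\|_{L^2L^2}.
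\]
Hence $\|\mu\|_{L^2L^2}\le C\delta$. Now \eqref{eq:key} and \eqref{eq:stab} give $|\langle\ell,\rho_h-\rho\rangle|\le C\delta\|\ell\|_{L^2X'}$ for all $\ell$, that is, $\|\rho_h-\rho\|_{L^2X}\le C\delta$. Finally, $\|\mu-g\|_{L^2X'}\le C\delta$. So \eqref{eq:rep}, the two parts of Lemma~\ref{lem:stab}, and the bounds \eqref{eq:consbound} for $U-\widetilde U$ give the state estimates in \eqref{eq:main} and \eqref{eq:main2}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorems 4.5 and 4.6]{Lee}. As there, $h$ and $\Delta t$ are unrelated, and the initial data need not be in mechanical equilibrium. Optimality was used only to bound $\mu$. If both systems are driven by the same control, and its state and adjoint have the stated regularity, then $\mu=0$ and the same proof gives the fixed-control state and adjoint estimates.
\end{remark}

\begin{remark}
On pairs satisfying \eqref{eq:equil}, $|E|^2$ coincides with the discrete effective mass of \cite{Lee}. Estimate \eqref{eq:main} does not use its coercivity in $\eta$. It therefore holds for equal-order elements, and its constant $C$ does not depend on $C_s$, although the solution norms in $\delta$ may.
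\end{remark}

\section{Conclusions}
Under the hypotheses of \cite{Lee}, the discretization error of the thermo-poroelastic system acts as a perturbation of the control of size $\mathcal O(h^s+\Delta t)$ in $L^2(0,T;X')$. The error estimates for the optimal control problem then follow from one energy bound for the discrete control-to-state map, together with summation by parts. The scheme is unchanged, and we refer to \cite[Section~5]{Lee} for numerical experiments.

\begin{thebibliography}{99}

\bibitem{Biot} M.~A. Biot, \emph{General theory of three-dimensional consolidation}, J. Appl. Phys. \textbf{12} (1941), 155--164.

\bibitem{Bociu} L.~Bociu and S.~Strikwerda, \emph{Optimal control in poroelasticity}, Appl. Anal. \textbf{101} (2022), 1774--1796.

\bibitem{EggerSabouri} H.~Egger and M.~Sabouri, \emph{On the structure preserving high-order approximation of quasistatic poroelasticity}, arXiv:1912.13086.

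\bibitem{ErnMeunier} A.~Ern and S.~Meunier, \emph{A posteriori error analysis of Euler--Galerkin approximations to coupled elliptic-parabolic problems}, ESAIM Math. Model. Numer. Anal. \textbf{43} (2009), 353--375.

\bibitem{GR} V.~Girault and P.-A. Raviart, \emph{Finite Element Methods for Navier--Stokes Equations}, Springer, 1986.

\bibitem{Hinze} M.~Hinze, \emph{A variational discretization concept in control constrained optimization: the linear-quadratic case}, Comput. Optim. Appl. \textbf{30} (2005), 45--61.

\bibitem{KLS} A.~Khan, J.~J. Lee, and H.~Singh, \emph{Distributed optimal control problems governed by poroelasticity equations}, arXiv:2605.30839, 2026.

\bibitem{Lee} J.~J. Lee, \emph{Numerical approximation of distributed optimal control problems governed by linear thermo-poroelasticity}, arXiv:2609.24448, 2026.

\bibitem{LeeLocking} J.~J. Lee, \emph{Locking-free numerical methods for poroelasticity optimal control problems with minimal regularities}, arXiv:2611.22585, 2026.

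\bibitem{Lions} J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, 1971.

\bibitem{MeidnerVexler} D.~Meidner and B.~Vexler, \emph{A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part II: Problems with control constraints}, SIAM J. Control Optim. \textbf{47} (2008), 1301--1329.

\bibitem{MuradLoula} M.~A. Murad and A.~F.~D. Loula, \emph{On stability and convergence of finite element approximations of Biot's consolidation problem}, Internat. J. Numer. Methods Engrg. \textbf{37} (1994), 645--667.

\bibitem{Zenisek} A.~\v Zen\'\i\v sek, \emph{The existence and uniqueness theorem in Biot's consolidation theory}, Apl. Mat. \textbf{29} (1984), 194--211.

\end{thebibliography}
\end{document}
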